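\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{\bf LQR Tracking over Long Horizons:\\ Step-size Limits and Sharp Exponents for Single-input Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy gradient converges globally on the discounted LQR tracking problem. We ask how its guarantees must depend on the horizon $\beta=1/(1-\gamma)$. Consider any controllable single-input plant of order $n$, a nonzero target, and a fixed, sufficiently large initial feedforward gain. We show that every sufficient-decrease method that approaches the optimum first drives all closed-loop poles towards $-1$, where the regulation cost has order $\beta^{n/(n+1)}$. This exponent is exact. For odd $n$, a fixed step size that respects the curvature along the iterates then forces $\Omega(\beta^{2-1/(n+1)})$ iterations in the worst case, even with exact gradients. Gradient clipping attains this bound up to a logarithm. Without any curvature condition, we prove that the zeroth-order algorithm of Ren, Zhong and Li, with small batches and a generic initial feedback gain, destabilizes the plant at step sizes just above $\beta^{-3/2}$. The exponent $3/2$ is sharp for first-order plants.
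\end{abstract}

\section{Introduction}
The linear quadratic regulator (LQR) is the standard setting in which to analyze policy gradient for continuous control \cite{Fazel,Malik}. Ren, Zhong and Li \cite{RZL} extended the analysis to a nonzero target $x^*$, that is, to the problem
\begin{equation}\label{eq:problem}
\begin{aligned}
\min_{K,\tilde K}\quad &J:=\E\sum_{t\ge0}\gamma^t\big((x_t-x^*)^\top Q(x_t-x^*)+u_t^\top Ru_t\big)\\
\text{s.t.}\quad &x_{t+1}=Ax_t+Bu_t,\quad u_t=Kx_t+\tilde Kx^*,\quad x_0\sim N(0,\Sigma).
\end{aligned}
\end{equation}
They proved gradient dominance and local smoothness. They deduced that a two-point zeroth-order method, which updates $K$ and $\tilde K$ together, converges for every step size below a certain cap. They also observed that minibatching stops helping once this cap is reached.

We study how large the cap can be as the horizon $\beta=1/(1-\gamma)$ grows, with the plant, the target and the initial policy held fixed. The question is specific to tracking. When $x^*=0$, the cost of a stabilizing gain stays bounded as $\gamma\to1$, and the constants of \cite{Fazel} do not depend on $\beta$. A tracking error, by contrast, is paid at every time step. The curvature of $J$ is $O(\beta)$ at both the initial and the optimal policy, which suggests steps of size $1/\beta$. We show that such steps are too large, because of what happens between these two policies. The gradient uses the \emph{feedback} gain to correct the steady-state error, and the transient cost resists only very near instability.

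\subsection{Our contributions}
All results concern controllable single-input plants of order $n$. Put
\begin{equation}\label{eq:alpha}
\alpha_n:=2-\tfrac1{n+1}\quad(n\text{ odd}),\qquad \alpha_n:=2-\tfrac2{n+1}\quad(n\text{ even}).
\end{equation}

First, we find a bottleneck on every such plant (Theorem~\ref{thm:corner}). If the initial feedforward gain exceeds a constant, any sufficient-decrease sequence that approaches the optimum visits a policy with zero-target cost of order $\beta^{n/(n+1)}$ and curvature $\Omega(\beta^{\alpha_n})$. This holds even when the initial feedback gain is optimal for the undiscounted problem. Consider now the rule $\eta\le1/(4L)$ of \cite{RZL}, used with accurate gradients and with $L$ measured only along the iterates. It costs $\Omega(\beta^{\alpha_n})$ iterations in the worst case over a fixed interval of initial feedforward gains (Corollary~\ref{cor:iterations}).

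Second, we show that larger steps can destroy stability (Theorem~\ref{thm:unstable}). For almost every initial feedback gain and a large fixed feedforward gain, the algorithm of \cite{RZL} with step size $\beta^{-3/2+\nu}$, $0<\nu\le1/4$, and with small batch size and smoothing radius, produces an unstable gain with probability tending to one. For generic plants with $n\ge3$ this also happens from $\tilde K_0=0$, for suitable $K_0$.

Third, we prove upper bounds, with explicit batch sizes (Theorem~\ref{thm:upper}). The same algorithm needs $\tilde O(\beta^{3n/(n+1)})$ iterations, or $\tilde O(\beta^{2-1/(n+1)})$ with clipping, and the zero-target cost stays $O(\beta^{n/(n+1)})$. So the exponent $n/(n+1)$ is exact for all $n$, the iteration exponent with clipping is exact for odd $n$, and the stability exponent $3/2$ is exact for $n=1$.

\subsection{Related work}
The guarantees in \cite{Fazel,Malik,RZL} take their smoothness constants over a sublevel set of the cost. So do recent results on high-probability convergence \cite{LiXie} and on data-driven tracking \cite{KangYou}. For \eqref{eq:problem}, the analysis in \cite{RZL} bounds the zero-target cost by $O(\beta)$ and gives a gradient dominance constant of order $1/\beta$. Linear convergence of two-point methods is known for a zero target \cite{MSJ}, and we do not claim our dependence on the accuracy as new. The lower bounds of \cite{Ziemann} concern gradient estimation on plants that are hard to control.

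The closest phenomenon is due to Liu \cite{Liu}, who shows that the zero-target gradient flow can hit the stability boundary in finite time when $\Sigma$ is singular, and who studies weak excitation. We also have a force acting against a weak barrier. Here, however, $\Sigma\succ0$ is fixed, the force comes from the target, all $n$ poles become critical together, and the conclusions concern discrete algorithms.

We borrow reflection coefficients from the theory of orthogonal polynomials \cite{Simon}. The descent condition and its use to bound path lengths come from \cite{AMA}. The use of clipping when curvature is controlled by the gradient norm comes from \cite{Zhang}.

\subsection{Notations}
We write $\norm\cdot$ for Euclidean and operator norms, $\rho$ for the spectral radius, and $\oint$ for the average over the unit circle $|z|=1$. Positive constants $c,C$ may change from line to line. They may depend on $(A,B,Q,R,\Sigma,x^*)$ and on quantities declared fixed, but never on $\gamma$ or on the parameters of the algorithm. The notation $y\asymp y'$ means $cy'\le y\le Cy'$, and $o(1)$ refers to $\gamma\to1$.

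\section{Problem Setup}
We make the following assumptions throughout.
\begin{assumption}
The input is scalar and $(A,B)$ is controllable. Also $Q,R,\Sigma\succ0$, $x^*\ne0$ and $\gamma\in[1/2,1)$.
\end{assumption}
\begin{assumption}\label{ass:K0}
The initial feedback gain $K_0$ is fixed, and $\rho(A+BK_0)<1$.
\end{assumption}
We take $\norm{x^*}=1$, which only rescales $\Sigma$ and $J$. A policy is $\theta=(K,\tilde K)\in\mathbb R^d$, with $d=2n$. Its cost depends on $\tilde K$ only through $g:=\tilde Kx^*$. Let
\[
A_K:=A+BK,\qquad p(z):=\det(zI-\sqrt\gamma A_K).
\]
As in \cite{RZL}, a policy is \emph{stable} if $\rho(\sqrt\gamma A_K)<1$. By controllability, $K\mapsto p$ is an affine bijection onto the real monic polynomials of degree $n$. It is bi-Lipschitz uniformly in $\gamma$. In particular, stable gains are uniformly bounded.

For stable $K$, let $P_K=Q+K^\top RK+\gamma A_K^\top P_KA_K$. The \emph{regulation cost} $f(K):=\tr(P_K\Sigma)$ is the cost of $K$ for a zero target. Let $J(\theta;x_0)$ be the cost from a given initial state. The value function computed in \cite[Appendix B]{RZL} gives
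\begin{equation}\label{eq:sample}
J(\theta;x_0)-J(\theta)=\tr\big(P_K(x_0x_0^\top-\Sigma)\big)+2x_0^\top(I-\gamma A_K^\top)^{-1}\big(K^\top Rg+\gamma A_K^\top P_KBg-Qx^*\big).
\end{equation}
One pair $(K^\opt,g^\opt)$ is optimal for every $x_0$. Write $P:=P_{K^\opt}$, $H:=R+\gamma B^\top PB$ and $\Delta(\theta):=J(\theta)-J^\opt$. The stabilizing Riccati solution is continuous in its data, so $P,H,K^\opt,g^\opt$ extend continuously to $\gamma=1$.

\section{Optimization landscape at long horizons}
We first separate the steady-state cost from the transient cost. Define
\[
v:=\gamma\adj(I-\gamma A)B,\qquad D:=\det(I-\gamma A_K)=\det(I-\gamma A)-Kv,\qquad w:=g/D .
\]
Controllability gives $\norm v\asymp1$. The number $w$ is the amplitude of the discounted mean state.

\begin{proposition}[Decomposition of the cost]\label{prop:split}
For every stable policy,
\[
1+\Delta=\beta F+\phi,\qquad F:=a(w-w^\opt)^2,\qquad \phi:=1+\tr\big((P_K-P)\Sigma_w\big)\ge 1+c\norm{K-K^\opt}^2,
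\]
where $a:=H(D^\opt)^2\asymp1$, $|w^\opt|\le C$ and $\Sigma_w:=\Sigma+w^2vv^\top/\gamma$.
\end{proposition}

The term $\beta F$ is large, and it is smooth wherever $D>0$, whether or not $K$ is stable. Away from $D=0$, stability is protected only by $\phi$. To describe $\phi$, we use the recursion
\[
p_0=1,\qquad p_j(z)=zp_{j-1}(z)+\kappa_jz^{j-1}p_{j-1}(1/z).
\]
We need two classical facts \cite[Sections 1.5 and 1.7]{Simon}. The map $\kappa\mapsto p_n$ is a bijection from $(-1,1)^n$ onto the real monic polynomials of degree $n$ with all roots in the open unit disc. Moreover, $\prod_j(1-\kappa_j^2)\,|p_n|^{-2}$ is a probability density on the circle, and $p_0,\dots,p_n$ are orthogonal under it.

Setting $p=p_n$ expresses each stable $K$ as a polynomial function of its \emph{reflection coefficients} $\kappa$. The recursion gives
\begin{equation}\label{eq:pm}
p(1)=\prod_j(1+\kappa_j),\qquad (-1)^np(-1)=\prod_j\big(1+(-1)^j\kappa_j\big).
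\end{equation}
Let $\chi:=\max_{|z|=1}1/|p(z)|\ge2^{-n}$. Unless marked otherwise, $\nabla$ differentiates in $\theta$.

\begin{proposition}[The barrier and gradient dominance]\label{prop:barrier}
Fix $\bar w$. The following hold for stable policies with $|w|\le\bar w$.
\begin{enumerate}
\item[(a)] $\phi=\Omega(\kappa,w)/\prod_j(1-\kappa_j^2)$, where $\Omega$ is a polynomial of bounded degree with bounded coefficients, and $\Omega\ge c$. Also $\phi\asymp f(K)$, $\chi\le C\phi$ and $1/\chi\le D\le2^n$.
\item[(b)] $\chi^2+\phi^{1+1/n}\le C\big(1+\min\{\norm{\nabla J},\norm{\nabla\phi}\}\big)$.
\item[(c)] $\beta|w-w^\opt|\le C(D\norm{\nabla J}+\phi-1)$ and $\Delta\le C\norm{\nabla J}^2$.
\end{enumerate}
\end{proposition}

Part (c) removes the horizon from the gradient dominance constant. Any real dependence on $\beta$ must therefore come from the step size.

\begin{proposition}[Local smoothness]\label{prop:smooth}
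Fix $\bar w$ and $\underline D>0$. Let $\theta$ be stable, with $|w|\le\bar w$ and $D\ge\underline D$, and put $Y:=1+\norm{x_0}^2$. The ball of radius $c/\chi$ about $\theta$ is stable. On this ball, for $j=1,2$,
\[
\norm{\nabla^jF}\le C,\qquad\norm{\nabla^j\phi}\le C\phi\chi^j,\qquad\norm{\nabla^j(J(\cdot\,;x_0)-J)}\le CY\phi\chi^j,
\]
where the right sides are evaluated at $\theta$. Furthermore,
\begin{equation}\label{eq:growth}
\norm{\nabla J(\theta;x_0)}\le CY\phi^{(n-1)/(2n)}\norm{\nabla J(\theta)}.
\end{equation}
\end{proposition}
The three propositions are proved in Appendix~\ref{app:landscape}.

\section{Algorithm design}
At iteration $t$, draw $m$ independent pairs consisting of $x_0^i\sim N(0,\Sigma)$ and an independent uniform unit vector $\delta^i\in\mathbb R^d$. Set
\begin{gather}
z_t:=\frac1m\sum_{i=1}^m\frac d{2r}\big(J(\theta_t+r\delta^i;x_0^i)-J(\theta_t-r\delta^i;x_0^i)\big)\delta^i,\label{eq:estimator}\\
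\theta_{t+1}:=\theta_t-\eta_tz_t,\qquad\eta_t:=\eta\min\{1,\Gamma/\norm{z_t}\}.\label{eq:update}
\end{gather}
Here $\Gamma\in[\beta,\infty]$ is a clipping level. The choice $\Gamma=\infty$ is Algorithm 1 of \cite{RZL}. Write $\ell_t:=\norm{\theta_{t+1}-\theta_t}$ and $\Delta_t:=\Delta(\theta_t)$.

A run of \eqref{eq:update}, with any vectors $z_t$, is \emph{regular} if each segment $[\theta_t,\theta_{t+1}]$ is stable and
\begin{equation}\label{eq:regular}
\norm{z_t-\nabla J(\theta_t)}\le\tfrac14\norm{\nabla J(\theta_t)},\qquad
\eta_t\max_{[\theta_t,\theta_{t+1}]}\norm{\nabla^2J}\le\tfrac14 .
\end{equation}
The first condition describes exact gradients or large batches. The second is the batch-independent cap $\eta\le1/(4L)$ of \cite{RZL}, with the most favorable possible $L$.

A sequence of stable policies has \emph{sufficient decrease} with constant $\sigma>0$ if
\begin{equation}\label{eq:descent}
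\Delta_t-\Delta_{t+1}\ge\sigma\norm{\nabla J(\theta_t)}\,\ell_t .
\end{equation}
Regular runs satisfy this with $\sigma=1/3$. Indeed, by Taylor's theorem the decrease is at least
\[
\eta_t\big(\ip{\nabla J,z_t}-\norm{z_t}^2/8\big)\ge\big(\tfrac35-\tfrac5{32}\big)\norm{\nabla J}\ell_t .
\]
Gradient descent with an Armijo line search also satisfies \eqref{eq:descent}.

\section{Main results}
\subsection{Lower and upper bounds}
\textbf{Preliminaries.} Put $\Lambda:=\beta^{n/(n+1)}$ and $\mathcal U(\bar g):=\{(K_0,\tilde K):|g|\le\bar g\}$. The exponent $\alpha_n$ was defined in \eqref{eq:alpha}.

\begin{theorem}[A bottleneck on every plant]\label{thm:corner}
Fix $\sigma>0$, and fix $\theta_0=(K_0,\tilde K_0)$ with $|g_0|$ sufficiently large in terms of the plant data, $K_0$ and $\sigma$. Let $\gamma$ be sufficiently close to $1$. Every sequence $\theta_0,\dots,\theta_T$ that satisfies \eqref{eq:descent} and $\Delta_T\le\beta$ has an index $t<T$ at which
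\[
f(K_t)\asymp\Lambda,\qquad\norm{\nabla J(\theta_t)}\le C\beta,\qquad\norm{\nabla^2J(\theta_t)}\ge c\beta^{\alpha_n}.
\]
All eigenvalues of $A+BK_t$ are then $-1+o(1)$.
\end{theorem}

\begin{corollary}[Iteration complexity of regular runs]\label{cor:iterations}
Suppose $K_0$ is not the undiscounted optimal gain. Fix $\bar g$ sufficiently large and $\epsilon$ sufficiently small, and let $\gamma$ be sufficiently close to $1$. Suppose that one pair $(\eta,\Gamma)$ admits, from each policy in $\mathcal U(\bar g)$, a regular run that reaches $\Delta\le\epsilon$ within $T$ steps. Then
\[
\eta\le C\beta^{-\alpha_n}\qquad\text{and}\qquad T\ge c\beta^{\alpha_n}.
\]
\end{corollary}

The next result assumes neither regularity nor descent.

\begin{theorem}[Loss of stability]\label{thm:unstable}
Fix $0<\nu\le1/4$, and fix an initial policy of either of the following kinds.
\begin{enumerate}
\item[(i)] $K_0$ lies outside a null set determined by the plant, and $|g_0|$ is sufficiently large.
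\item[(ii)] $\tilde K_0=0$, and $K_0$ lies outside that null set and inside a certain nonempty open set. Here we require $n\ge3$, $g^\opt\ne0$ at $\gamma=1$, and $\ip{\adj(I-A)B,\adj(I+A)B}\ne0$.
\end{enumerate}
Run \eqref{eq:estimator}--\eqref{eq:update} with $\Gamma=\infty$ and
\[
\beta^{-3/2+\nu}\le\eta\le\beta^{-1-\nu},\qquad m\le\beta^{\nu/4},\qquad r\le\beta^{-1/2}.
\]
With probability $1-o(1)$, uniformly over these parameters, one of the first $C/(\eta\beta)$ iterates is unstable.
\end{theorem}

\begin{theorem}[Convergence]\label{thm:upper}
Fix $\bar g$. There are constants $c_0,C_0$ with the following property. Let $\theta_0\in\mathcal U(\bar g)$ and $\epsilon,\zeta\in(0,1/2)$, and choose
\[
\eta\le\frac{c_0}{\Lambda\min\{\Gamma,\Lambda^2\}},\quad
T=\Big\lceil\frac{C_0}\eta\log\frac\beta\epsilon\Big\rceil,\quad
m\ge C_0\beta^{\frac{n-1}{n+1}}\log\frac T\zeta,\quad
r\le\frac{c_0\sqrt\epsilon}{\beta^3}.
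\]
With probability at least $1-\zeta$, the algorithm \eqref{eq:estimator}--\eqref{eq:update} reaches $\Delta_t\le\epsilon$ at some $t\le T$. Up to the first such time, the run is regular and $f(K_t)\le C\Lambda$.
\end{theorem}

\paragraph{Damage to the feedback gain.} Start the run of Theorem~\ref{thm:upper} at a policy covered by Theorem~\ref{thm:corner} with $\sigma=1/3$. Both theorems then apply, so its peak regulation cost is $\Theta(\beta^{n/(n+1)})$ on every plant. Smaller steps cannot lower the order of this peak, and neither can an Armijo line search.

\paragraph{Dependence on the horizon.} With $\Gamma=\beta$, Theorem~\ref{thm:upper} gives $O(\beta^{2-1/(n+1)}\log(\beta/\epsilon))$ iterations. For odd $n$ this matches Corollary~\ref{cor:iterations} up to the logarithm. Without clipping it gives $O(\beta^{3n/(n+1)}\log(\beta/\epsilon))$.

\paragraph{The largest possible cap.} The guarantee in \cite{RZL} covers all step sizes below a cap. By Theorem~\ref{thm:unstable}, no guarantee of that form for polylogarithmic batches can have a cap above $\beta^{-3/2+o(1)}$, whatever its proof. For $n=1$, Theorem~\ref{thm:upper} allows $\eta=c_0\beta^{-3/2}$ with logarithmic batches and no clipping.

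\subsection{Proof of Theorem~\ref{thm:corner} and Corollary~\ref{cor:iterations}}
The proof has three steps. We find an iterate whose gradient is much smaller than the force that $\beta F$ exerts on $K$. At that iterate the barrier must cancel the force, and this determines $\kappa$. We then compute the curvature.

\begin{proof}[Proof of Theorem~\ref{thm:corner}]
Assume $|g_0|\ge1$. Until $g_0$ is chosen in Step 2, constants do not depend on it.

\emph{Step 1.} Proposition~\ref{prop:split} gives $\Delta_0\le C\beta g_0^2$. Consider a stable policy with $|g-g_0|\le|g_0|/2$. Since $D\le2^n$, it has $|w|\ge2^{-n-1}|g_0|$. For large $|g_0|$ this implies
\begin{equation}\label{eq:far}
|w|\ge2|w^\opt|,\qquad\Delta\ge a\beta w^2/4>\beta .
\end{equation}
The sequence must therefore leave the strip $|g-g_0|\le|g_0|/2$, and it travels a distance of at least $|g_0|/2$ to do so. Summing \eqref{eq:descent} up to the first exit yields an iterate in the strip with
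\begin{equation}\label{eq:small}
\norm{\nabla J}\le\frac{2\Delta_0}{\sigma|g_0|}\le C\beta|g_0| .
\end{equation}
We work at this iterate. From $\Delta\le\Delta_0$ and \eqref{eq:far} we get $|w|\le C|g_0|$. Hence $D=g/w\ge c$.

\emph{Step 2.} Let $\partial_j$ differentiate in $\kappa_j$ with $g$ held fixed. As a polynomial in $\kappa$, $D=\gamma^{n/2}p(\gamma^{-1/2})$ converges to $\prod_i(1+\kappa_i)$ when $\gamma\to1$, by \eqref{eq:pm}. Thus $\partial_jD\ge D/2-o(1)\ge c$, and
\[
-\partial_j(\beta F)=2a\beta(w-w^\opt)\,w\,\partial_jD/D\asymp\beta g_0^2 .
\]
On the other hand, $|\partial_jJ|\le C\beta|g_0|$ by \eqref{eq:small}. Choose $|g_0|$ so large that the first quantity is at least twice the second. From now on constants may depend on $g_0$. We obtain $\partial_j\phi\asymp\beta$ for every $j$.

The function $\log\Omega(\kappa,g/D)$ has bounded first and second derivatives at our iterate. Proposition~\ref{prop:barrier}(a) therefore gives
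\[
\phi\cdot\Big(\frac{2\kappa_j}{1-\kappa_j^2}+O(1)\Big)\asymp\beta .
\]
By Proposition~\ref{prop:barrier}(b) and \eqref{eq:small}, $s:=\phi/\beta=o(1)$. It follows that $1-\kappa_j\asymp s$ for every $j$. Hence $\beta s=\phi\asymp s^{-n}$, which means
\[
s\asymp\beta^{-1/(n+1)},\qquad f\asymp\phi\asymp\Lambda .
\]
Also $p(1)\to2^n$. All roots of $p$ lie in the unit disc, so they all tend to $-1$.

\emph{Step 3.} The Hessian of $\log\phi$ in $\kappa$ is $\operatorname{diag}\big(2(1+\kappa_j^2)/(1-\kappa_j^2)^2\big)+O(1)$. Therefore
\[
\nabla_\kappa^2\phi\succeq\phi\,\nabla_\kappa^2\log\phi\succeq c(\beta/s)I,
\qquad\text{while}\qquad\norm{\nabla_\kappa^2(\beta F)}\le C\beta .
\]
Let $Z$ be the square Jacobian of $\kappa\mapsto K$. The chain rule gives $\nabla_\kappa^2J=Z^\top(\nabla_K^2J)Z+O(\norm{\nabla J})$, and the last term is $O(\beta)$. Testing on a smallest singular vector of $Z$, we find
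\[
\norm{\nabla^2J}\,\sigma_{\min}(Z)^2\ge c\beta/s .
\]
The function $p(-1)$ is affine in $K$, with gradient of norm at least $c$. By \eqref{eq:pm} it has $\lceil n/2\rceil$ factors of order $s$. Thus
\[
\sigma_{\min}(Z)\le C\norm{Z^\top\nabla_Kp(-1)}=C\norm{\nabla_\kappa p(-1)}\le Cs^{\lceil n/2\rceil-1}.
\]
We conclude that $\norm{\nabla^2J}\ge c\beta s^{1-2\lceil n/2\rceil}\ge c\beta^{\alpha_n}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iterations}]
First start from $g_0=\bar g$. At the iterate given by Theorem~\ref{thm:corner} we have $\norm{z_t}\le C\beta\le C\Gamma$, so $\eta_t\ge c\eta$. Then \eqref{eq:regular} gives $\eta\le C\beta^{-\alpha_n}$.

Next start from the policy with $w_0=w^\opt$, which lies in $\mathcal U(\bar g)$ when $\bar g$ is large. Here $\Delta_0\le C$. By Proposition~\ref{prop:split}, reaching a sufficiently small gap requires $K$ to travel a distance of at least $c$. Conditions \eqref{eq:regular} and \eqref{eq:descent} give $\ell_t^2\le C\eta(\Delta_t-\Delta_{t+1})$. Hence $c\le(\sum_t\ell_t)^2\le CT\eta$.
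\end{proof}

Theorems~\ref{thm:unstable} and \ref{thm:upper} are proved in Appendix~\ref{app:main}.

\section{An example}
Take $n=1$, $A=0$ and $B=Q=R=\Sigma=x^*=1$. Then $K^\opt=0$, $w=\tilde K/(1-\gamma K)$, and
\[
\Delta=(1+\gamma)\Big[\beta\Big(w-\frac\gamma{1+\gamma}\Big)^2+\frac{K^2(1+\gamma w^2)}{1-\gamma K^2}\Big].
\]
In the limit $\gamma\to1$, the gradient flow of the first term conserves $(1-K)^2+\tilde K^2$ and ends at $w=1/2$. From the optimal feedback gain $K_0=0$ and any $\tilde K_0>2$, this circular arc crosses the boundary $K=-1$. At distance $s$ from the boundary, the second term pushes back with a force of order $s^{-2}$. The forces balance at $s\asymp\beta^{-1/2}$. A step of length $\eta\beta$ can jump over this layer once $\eta\gg\beta^{-3/2}$.

\section{Conclusion and future work}
Tracking shares gradient dominance with regulation, but its admissible step sizes shrink faster than $1/\beta$ on every controllable single-input plant. The lower bounds concern simultaneous updates of the two gains and are not information-theoretic. With exact gradients one can first learn $K$ at $\tilde K=0$, where $J-f$ is constant, and then minimize a quadratic in $\tilde K$.

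Several gaps remain. For even $n$, our two exponents for regular runs differ by $1/(n+1)$. For $n\ge2$, we do not know whether clipping is needed for the exponent $2-1/(n+1)$. For $n\ge3$, we have not shown that steps between $\beta^{-\alpha_n}$ and $\beta^{-3/2}$ cause instability. Plants with several inputs are not treated.

\appendix
\section{Properties of the landscape}\label{app:landscape}
Throughout this appendix, $E:=K-K^\opt$.

\subsection{Proof of Proposition~\ref{prop:split}}
Completing the square in the Bellman equation, with and without the target, gives
\begin{equation}\label{eq:square}
\Delta=H\,\E\sum_t\gamma^t(Ex_t+g-g^\opt)^2,\qquad
P_K-P=H\sum_t\gamma^t(A_K^\top)^tE^\top EA_K^t .
\end{equation}
Let $\bar x:=(1-\gamma)\sum_t\gamma^t\E x_t$. It satisfies $\bar x=\gamma(A_K\bar x+Bg)$. Since $(I-\gamma A_K)v=\gamma DB$, we have $\bar x=wv$. Since $D+Ev=D^\opt$, we also have $E\bar x+g-g^\opt=D^\opt(w-w^\opt)$.

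Put $y_t:=x_t-\bar x$ and $X:=\E\sum_t\gamma^ty_ty_t^\top$. As $\sum_t\gamma^t\E y_t=0$, the first identity in \eqref{eq:square} becomes $\Delta=\beta F+HEXE^\top$. Moreover, $y_{t+1}=A_Ky_t+(1/\gamma-1)\bar x$. The cross terms vanish for the same reason, so
\[
X=\Sigma+\bar x\bar x^\top+\gamma A_KXA_K^\top+\frac{1-\gamma}\gamma\bar x\bar x^\top=\Sigma_w+\gamma A_KXA_K^\top .
\]
The second identity in \eqref{eq:square} now gives $HEXE^\top=\tr((P_K-P)\Sigma_w)$. This is at least $HE\Sigma E^\top$. The bounds on $a$ and $w^\opt$ follow from continuity in $\gamma$, because $D^\opt>0$ on $[1/2,1]$.\qed

\subsection{Proof of Proposition~\ref{prop:barrier}}
(a) By \eqref{eq:square} and Parseval's identity,
\begin{equation}\label{eq:integral}
\phi=\oint\frac W{|p|^2},\qquad W:=|p(z)|^2+H\norm{E\adj(zI-\sqrt\gamma A_K)\Sigma_w^{1/2}}^2 .
\end{equation}
Here $W$ is a trigonometric polynomial of degree at most $n$, whose coefficients are polynomials in $(K,w)$. The matrix determinant lemma gives
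\[
p^\opt(z)=p(z)+\sqrt\gamma E\adj(zI-\sqrt\gamma A_K)B .
\]
Since $|p^\opt|\ge c$ on the circle, $W\asymp1$.

Let $\Omega$ be the mean of $W$ under the density $\prod_j(1-\kappa_j^2)|p|^{-2}$. The monic polynomials $p_1,\dots,p_n$ have mean zero under this density. By induction, the means of $z,\dots,z^n$ are polynomials in $\kappa$. This proves the claims about $\Omega$.

Next, $\phi\asymp f$ because $\Sigma\preceq\Sigma_w\preceq C\Sigma$ and $f(K^\opt)\asymp1$. The polynomial $p$ is uniformly Lipschitz on the circle, so $|p|\le2/\chi$ on an arc of length $c/\chi$. Hence $\phi\ge c\chi$. Finally, let $\lambda_i$ be the roots of $p$. Then $D=\prod_i(1-\sqrt\gamma\lambda_i)\in(0,2^n]$. The minimum modulus principle for $\prod_i(1-z\lambda_i)$ gives $D\ge1/\chi$.

(b) Let $G$ be the gradient of $\phi$ in $K$ with $w$ held fixed. Such a variation leaves $F$ unchanged and moves $g$ by $-w\,(dK)v$. Therefore
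\begin{equation}\label{eq:G}
\norm G\le C\min\{\norm{\nabla J},\norm{\nabla\phi}\}.
\end{equation}
By (a), some $j$ has $1-\kappa_j^2\le C\phi^{-1/n}$. The derivative of $\phi$ in $\kappa_j$ at fixed $w$ is $\phi\cdot(2\kappa_j/(1-\kappa_j^2)+O(1))$, and its modulus is at most $C\norm G$. Thus $\norm G\ge c\phi^{1+1/n}$ once $\phi$ exceeds a constant. In all cases,
\begin{equation}\label{eq:loj}
\phi^{1+1/n}\le C(1+\norm G).
\end{equation}

To bound $\chi$, vary $p$ at fixed $w$ in the direction $\dot p=zp'-np$. This direction has degree less than $n$ and bounded coefficients. On the circle,
\[
2\operatorname{Re}(\dot p/p)=\sum_i(\mathcal P_i-1),\qquad\mathcal P_i(z):=\frac{1-|\lambda_i|^2}{|z-\lambda_i|^2}\ge0 .
\]
Differentiating \eqref{eq:integral} and using \eqref{eq:loj}, we obtain
\[
\sum_i\oint\mathcal P_i|p|^{-2}\le C(\phi+\norm G)\le C(1+\norm G).
\]
Let $z_0$ minimize $|p|$ on the circle, and let $\lambda_1$ be the root nearest to $z_0$. Put $b:=1-|\lambda_1|\le|z_0-\lambda_1|$. The arc $|z-\lambda_1|\le2b$ has length at least $cb$, and $\mathcal P_1\ge1/(4b)$ on it. On this arc $|z-z_0|\le3|z_0-\lambda_1|$, so $|z-\lambda_i|\le4|z_0-\lambda_i|$ for every $i$. Hence $|p|\le4^n/\chi$ there, and $\oint\mathcal P_1|p|^{-2}\ge c\chi^2$. Together with \eqref{eq:G}, this proves (b).

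(c) Differentiating in $w$ at fixed $K$ gives
\[
D\,\partial_gJ=2a\beta(w-w^\opt)+2w\,v^\top(P_K-P)v/\gamma .
\]
The last term is $O(\phi-1)$, which proves the first inequality.

For fixed $w$, the function $\phi-1$ is the optimality gap of the zero-target problem with dynamics $(\sqrt\gamma A,\sqrt\gamma B)$ and initial covariance $\Sigma_w$. Let $X^\opt$ be the optimal state Gramian of that problem. Lemma 3 of \cite{Fazel} states that
\[
\phi-1\le\frac{\norm{X^\opt}}{R\,\sigma_{\min}(\Sigma_w)^2}\norm G^2\le C\norm G^2 .
\]
Using this when $\norm G\le1$, and \eqref{eq:loj} otherwise, we also get $\phi-1\le C\norm G$. The first inequality and \eqref{eq:G} then give $\beta|w-w^\opt|\le C\norm{\nabla J}$. Both terms of $\Delta=\beta F+(\phi-1)$ are thus $O(\norm{\nabla J}^2)$.\qed

\subsection{Proof of Proposition~\ref{prop:smooth}}
On a ball of radius $c/\chi$, the polynomial $p$ changes by at most $|p|/2$ at each point of the circle. Rouch\'e's theorem gives stability. Similarly, $D$ changes by at most $D/2$. Hence $w$, $F$ and $(I-\gamma A_K)^{-1}$ are bounded on the ball, together with their first two derivatives.

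By Parseval's identity, each entry of $P_K$ is an average of a polynomial expression divided by $|p|^2$. Each differentiation costs a factor of at most $C\chi$, and $\oint|p|^{-2}\le C\phi$. So the derivatives of $P_K$ of order $j\le2$ are $O(\phi\chi^j)$. The displayed bounds follow from Proposition~\ref{prop:split} and \eqref{eq:sample}.

Proposition~\ref{prop:barrier}(b) gives $\phi\chi\le C\phi^{(n-1)/(2n)}(1+\norm{\nabla J})$. This proves \eqref{eq:growth} when $\norm{\nabla J}$ exceeds a small constant. Otherwise, Propositions~\ref{prop:split} and \ref{prop:barrier}(c) place $\theta$ within $C\norm{\nabla J}$ of an optimal policy. The gradient of $J(\cdot\,;x_0)-J$ vanishes at that policy, which is optimal for every $x_0$. Its Hessian is $O(Y)$ on a ball of constant radius about that policy. This proves \eqref{eq:growth} in the remaining case.\qed

\section{Analysis of main results}\label{app:main}
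\subsection{Proof of Theorem~\ref{thm:unstable}}
Define $\Theta:=\prod_{i\le j}(1-\lambda_i\lambda_j)$, where the $\lambda_i$ are the roots of $p$. This is the determinant of $X\mapsto X-\gamma A_K^\top XA_K$ on symmetric matrices. Thus $\Theta$ and, by Cramer's rule, $\Theta P_K$ are polynomials in $(K,\gamma)$. The function $\Theta$ is positive on the stable set and vanishes on its boundary.

\emph{Step 1: the limiting path.} In this step set $\gamma=1$. Let $\vartheta(u)$, $u\ge0$, be the gradient flow of $F$ on $\{D>0\}$, started at $\theta_0$. It satisfies
\[
\dot g=-2a(w-w^\opt)/D,\qquad\dot K=w\,\dot g\,v^\top .
\]
It conserves $D^2+\norm v^2g^2$, and $w$ moves monotonically from $w_0$ to $w^\opt$. Explicitly,
\begin{equation}\label{eq:arc}
D=D_0\Big(\frac{1+\norm v^2w_0^2}{1+\norm v^2w^2}\Big)^{1/2},\qquad
K=K_0+\frac{D_0-D}{\norm v^2}\,v^\top .
\end{equation}
We claim that the path first leaves the stable set at a finite time $u_1$, with $\dot K\ne0$.

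In case (i), $D$ exceeds $2^n$ before $|w|$ falls to $|w^\opt|+1$, provided $|g_0|$ is large. This proves the claim.

In case (ii), let $K^\sharp$ be the gain with $p=(z+1)^n$, which lies on the boundary of the stable set. For stable $K$, the first identity in \eqref{eq:pm} gives
\[
1-\kappa_j\le2^{1-n}(2^n-p(1))\le C\norm{K-K^\sharp}.
\]
Since $n\ge3$, the second identity gives $|p(-1)|\le C\norm{K-K^\sharp}^2$. At $K^\sharp+sv^\top$, however, $|p(-1)|=s\,|\ip{v,\adj(I+A)B}|$. For a small fixed $s>0$, this gain therefore lies outside the closure of the stable set. So does $K_0+sv^\top$ for all stable $K_0$ near $K^\sharp$. Here $w_0=0\ne w^\opt$, so for small $s$ the path \eqref{eq:arc} reaches this gain. The first exit occurs with $w$ strictly between $0$ and $w^\opt$, and the claim follows.

As a polynomial in the roots, $\Theta$ is a product of distinct irreducible factors. It is therefore square-free as a polynomial in $K$. Its restriction to almost every line parallel to $v^\top$ then has only simple zeros. We discard the null set of gains $K_0$ on the other lines. The crossing is then transversal, that is, $\ip{\nabla\Theta,\nabla F}>0$ at $\vartheta(u_1)$.

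Choose $u_2$ slightly larger than $u_1$, so that $\Theta(\vartheta(u_2))<0$. By continuity there are a compact neighborhood $\mathcal T$ of $\vartheta([0,u_2])$ and a constant $c_1>0$ such that, for all $\gamma$ near $1$, on $\mathcal T$,
\begin{equation}\label{eq:tube}
D\ge c_1,\qquad\text{and}\qquad\ip{\nabla\Theta,\nabla F}\ge c_1\ \text{ wherever }\ \Theta\le c_1 .
\end{equation}

\emph{Step 2: the iterates follow the path.} Put $h:=\eta\beta$, $b:=\beta^{(\nu-1)/2}$ and $N:=\lceil u_2/h\rceil$. Then $h\le\beta^{-\nu}$, $b/h\le\beta^{-\nu/2}$ and $r=o(b)$.

With probability $1-o(1)$, all initial states drawn for the first $N$ iterations satisfy $\norm{x_0^i}^2\le\beta^{\nu/2}$. Condition on any such values. The directions $\delta^i$ remain independent and uniform. Let $\tau$ be the first time at which $\theta_t$ is unstable, lies outside $\mathcal T$, or has $\Theta(\theta_t)<b$.

Let $t<\min\{\tau,N\}$. On the ball of radius $r$ about $\theta_t$ we have $\Theta\ge b/2$, so the ball is stable. Since $\Theta P_K$ is a polynomial, Proposition~\ref{prop:split} and \eqref{eq:sample} show that the gradient of $J(\cdot\,;x_0^i)-\beta F$ on this ball is $O(\beta^{\nu/2}b^{-2})=O(\beta^{1-\nu/2})$. Consequently
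\begin{equation}\label{eq:euler}
\theta_{t+1}=\theta_t-h\big(y_t+O(\beta^{-\nu/2})\big),\qquad
y_t:=\frac dm\sum_i\ip{\nabla F(\theta_t),\delta^i}\delta^i .
\end{equation}
The vector $y_t$ is bounded and has conditional mean $\nabla F(\theta_t)$. The stopped martingale $h\sum_t(y_t-\nabla F(\theta_t))$ has second moment $O(h)$. Doob's inequality and Gronwall's lemma give
\[
\max_{t\le\min\{\tau,N\}}\norm{\theta_t-\vartheta(ht)}\to0\quad\text{in probability}.
\]
Hence, with probability $1-o(1)$, we have $\tau\le N$ and $\theta_\tau\in\mathcal T$. It remains to rule out $0<\Theta(\theta_\tau)<b$.

\emph{Step 3: the iterates miss the barrier.} Put $U_t:=\ip{\nabla\Theta(\theta_t),y_t}$. By \eqref{eq:euler},
\begin{equation}\label{eq:Theta}
\Theta(\theta_{t+1})=\Theta(\theta_t)-h\big(U_t+O(\beta^{-\nu/2})\big),\qquad|U_t|\le C .
\end{equation}
Call $t<\min\{\tau,N\}$ \emph{critical} if $\Theta(\theta_t)\le C_1h$. Choose $C_1$ so large that $\Theta(\theta_{t+1})<b$ is possible only at critical times.

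At a critical time, $U_t$ has conditional mean at least $c_1$ by \eqref{eq:tube}. Since $U_t$ is bounded, $\Theta$ drops by at least $c_1h/4$ with conditional probability at least $c$. A constant number of consecutive such drops stops the process. The expected number of critical times is therefore $O(1)$.

By \eqref{eq:Theta}, the event $0<\Theta(\theta_{t+1})<b$ requires $U_t$ to lie in an interval of length $O(\beta^{-\nu/2})$ determined by the past. Condition also on $\delta^2,\dots,\delta^m$. Then $V:=\ip{\nabla F,\delta^1}\ip{\nabla\Theta,\delta^1}$ must lie in a given interval of length $l=O(m\beta^{-\nu/2})=O(\beta^{-\nu/4})$.

Project $\delta^1$ onto a plane containing both gradients. In suitable polar coordinates $(\varrho,\psi)$,
\[
V=\tfrac12\varrho^2\big(\ip{\nabla F,\nabla\Theta}+\norm{\nabla F}\norm{\nabla\Theta}\cos2\psi\big).
\]
Here $\psi$ is uniform and independent of $\varrho$, and $\E\varrho^{-1}<\infty$. At a critical time $\norm{\nabla F}\norm{\nabla\Theta}\ge c_1$. So $V$ lies in the given interval with probability at most $C\sqrt l\,\E\varrho^{-1}=O(\beta^{-\nu/8})$. Summing over critical times gives a probability of $o(1)$. Thus $\theta_\tau$ is unstable with probability $1-o(1)$.\qed

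\subsection{Proof of Theorem~\ref{thm:upper}}
We first show that descent keeps the iterates away from the singularity of $F$.

\begin{lemma}\label{lem:D}
There are constants $\bar w,\underline D>0$, depending only on the plant data and $\mathcal U(\bar g)$, with the following property. Let $\theta_0\in\mathcal U(\bar g)$. Suppose that each step $i<t$ satisfies \eqref{eq:descent} with $\sigma=1/3$, and that $\norm v\ell_i\le D_i/2$. Then $|w_t|\le\bar w$ and $D_t\ge\underline D$.
\end{lemma}
\begin{proof}
The sequence $\Psi_i:=1+\Delta_i$ is nonincreasing and at most $C\beta$. This bounds $|w_i|$. Let $S$ be a large constant. If $\Psi_t\le S$, then $D_t\ge c/S$ by Proposition~\ref{prop:barrier}(a).

Otherwise, all $\Psi_i$ with $i\le t$ exceed $S$. Let $I$ be the set of $i<t$ with $\phi_i\le c_2\Psi_i$, where $c_2\le1/2$ is a small constant. For $i\in I$,
\[
\beta|w_i-w^\opt|\ge c\sqrt{\beta\Psi_i},\qquad\phi_i\le Cc_2\sqrt{\beta\Psi_i}.
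\]
For small $c_2$, Proposition~\ref{prop:barrier}(c) then gives $D_i\norm{\nabla J(\theta_i)}\ge c\sqrt{\beta\Psi_i}$. For $i\notin I$ and large $S$, Proposition~\ref{prop:barrier}(b) gives $\norm{\nabla J(\theta_i)}\ge c\Psi_i^{1+1/n}$. These constants do not depend on $S$. Summing \eqref{eq:descent},
\[
\sum_{i\in I}\frac{\ell_i}{D_i}\le C\int_0^{C\beta}\frac{dy}{\sqrt{\beta y}}\le C,\qquad
\sum_{i\notin I}\ell_i\le C\int_S^\infty\frac{dy}{y^{1+1/n}}\le CS^{-1/n}.
\]
Use $D_{i+1}\ge D_i\exp(-2\norm v\ell_i/D_i)$ for $i\in I$, and $D_{i+1}\ge D_i-\norm v\ell_i$ otherwise. This yields $D_t\ge e^{-C}D_0-CS^{-1/n}$. Since $D_0\ge c$ by Assumption~\ref{ass:K0}, a large $S$ completes the proof.
\end{proof}

Use Propositions~\ref{prop:barrier} and \ref{prop:smooth} with these values of $\bar w$ and $\underline D$. Since $\Lambda^{1+1/n}=\beta$, we can choose a constant $M$ such that $\phi(\theta_0)\le M\Lambda$ and, at stable policies with $|w|\le\bar w$ and $D\ge\underline D$,
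\begin{equation}\label{eq:M}
\phi\ge M\Lambda/2\quad\Longrightarrow\quad\beta\norm{\nabla F}\le\tfrac15\norm{\nabla\phi}.
\end{equation}
Constants below may depend on $M$, but not on $c_0$ or $C_0$.

We argue by induction. Suppose that $\Delta_t>\epsilon$, that $\phi(\theta_t)\le M\Lambda$, and that all earlier steps were regular with $\norm v\ell_i\le D_i/2$. Lemma~\ref{lem:D} applies. Since $\Lambda^2\ge\beta$, at $\theta_t$ we have
\[
\chi\le C\Lambda,\qquad c\sqrt\epsilon\le\norm{\nabla J}\le C\Lambda^2 .
\]

\emph{The estimate is accurate.} For small $c_0$, the queries lie in the ball of Proposition~\ref{prop:smooth}. Each summand in \eqref{eq:estimator} equals $d\ip{\nabla J(\theta_t;x_0^i),\delta^i}\delta^i$, which has mean $\nabla J$, plus a remainder of norm at most
\[
CYr\beta^3\le Cc_0Y\norm{\nabla J}.
\]
The bias is thus at most $\norm{\nabla J}/8$ when $c_0$ is small. By \eqref{eq:growth}, each summand has norm at most $CY\beta^{(n-1)/(2n+2)}\norm{\nabla J}$, and $Y$ is subexponential. For large $C_0$, Bernstein's inequality applied to each coordinate gives $\norm{z_t-\nabla J}\le\norm{\nabla J}/4$ with conditional probability at least $1-\zeta/T$. Assume this event.

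\emph{The step is regular.} We have $\ell_t=\eta\min\{\norm{z_t},\Gamma\}\le Cc_0/\Lambda$. For small $c_0$, the step stays in the ball of Proposition~\ref{prop:smooth}, satisfies $\norm v\ell_t\le D_t/2$, and at most doubles $\phi$. By Proposition~\ref{prop:barrier}(b), the Hessians of $J$ and $\phi$ on the segment are bounded by
\[
C(\beta+\phi\chi^2)\le C(\beta+\Lambda\norm{\nabla J}).
\]
Multiplying by $\eta_t$ gives at most $C(\eta\beta+\Lambda\ell_t)\le Cc_0\le1/4$. This proves \eqref{eq:regular}.

\emph{The bound on $\phi$ persists.} If $\phi(\theta_t)\le M\Lambda/2$, then $\phi(\theta_{t+1})\le M\Lambda$. Otherwise \eqref{eq:M} gives
\[
\norm{z_t-\nabla\phi}\le\big(\tfrac14\cdot\tfrac65+\tfrac15\big)\norm{\nabla\phi}=\tfrac12\norm{\nabla\phi}.
\]
By Taylor's theorem, $\phi(\theta_{t+1})-\phi(\theta_t)\le(-\frac12+\frac9{32})\eta_t\norm{\nabla\phi}^2\le0$. This closes the induction, and it gives $f(K_t)\le C\Lambda$.

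\emph{The gap contracts.} By \eqref{eq:descent}, Proposition~\ref{prop:barrier}(c), and the bounds $\Gamma\ge\beta$ and $\Delta_t\le C\beta$,
\[
\Delta_t-\Delta_{t+1}\ge\tfrac13\eta\norm{\nabla J}\min\{\norm{z_t},\Gamma\}\ge c\eta\min\{\norm{\nabla J}^2,\beta^2\}\ge c\eta\Delta_t .
\]
For large $C_0$, the gap therefore reaches $\epsilon$ within $T$ steps. A union bound over these steps completes the proof.\qed

\end{document}
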